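\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\newtheorem{predefinition}{Definition}
\newenvironment{definition}{\begin{predefinition}\upshape}{\end{predefinition}}
\newtheorem{pretheorem}{Theorem}
\newenvironment{theorem}{\begin{pretheorem}\upshape}{\end{pretheorem}}
\newtheorem{prelemma}{Lemma}
\newenvironment{lemma}{\begin{prelemma}\upshape}{\end{prelemma}}
\newcommand{\proof}{\noindent Proof: }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}
\title{On the price of a cold start in nested primal-dual iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nested primal-dual proximal-gradient algorithm is known to converge with a fixed number of inner iterations when its inner loop is warm-started. For convex problems with a saddle point, we determine what the stopping rule must deliver when the warm start is removed. If the $k_n$ inner iterates of outer step $n$ are averaged, convergence on all problems holds exactly when $\sum 1/k_n<\infty$. Our main results concern the harder case in which the last inner iterate is returned. Let the loop stop after $K_n$ steps or when the dual increment is at most $\tau_n\le1$, and suppose that $\eps_n=\max(1/K_n,\tau_n)$ is nonincreasing. Weak convergence on all problems in Hilbert space then holds exactly when $\sum\eps_n<\infty$. Over normalized problems of arbitrary finite dimension, the worst squared error after $N$ outer steps is of exact order $1+\sum_{n<N}\eps_n$. Finally, in a fixed finite dimension depending on $p$, running $n(\log n)^p$ inner iterations can give unbounded iterates for $0\le p<1$, whereas every $p>1$ gives convergence.
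\end{abstract}

\section{Introduction}

Many problems in imaging and statistics take the form
\begin{equation}\label{eq:problem}
\min_u\ f(u)+g(Au)+h(u),
\end{equation}
with $f$ convex and smooth, $A$ linear, and $g,h$ convex functions with simple proximal operators. The proximal-gradient algorithm \cite{CW} needs the proximal operator of $h+g\circ A$. This operator is commonly approximated by an inner loop on a dual variable \cite{BTtv}, and that loop requires a starting rule and a stopping rule.

Chen and Loris \cite{CL} proved that any fixed number of inner iterations suffices, provided that each inner loop starts where the previous one ended. Later inertial and variable metric versions keep this warm start \cite{BPR,ABDPR}. In this note we ask how much of their theorem survives a \emph{cold start}, in which every inner loop begins at the same point, as in \cite{BTtv}.

The known results give sufficient conditions. Convergence holds when the errors in the proximal operator are summable in norm \cite{CW}. For an inner loop with objective error $O(1/k)$ after $k$ steps, this leads to $\sum k_n^{-1/2}<\infty$ \cite{SLB,MAB}, and hence to more than $n^2$ inner iterations at outer step $n$. The square root disappears for errors certified by a duality gap \cite{VSBV,RC}. That gap can be infinite here, because the iterates need not lie in the domain of $g\circ A$. Summable gradient tests, weighted by the size of the inner iterate, are known for the method of multipliers \cite{Eck}, and better complexity bounds hold under quadratic growth \cite{LW}. We are not aware of a matching necessary condition for the errors that a cold-started loop actually produces.

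Assuming that a saddle point exists, we first show that $\sum1/k_n<\infty$ suffices (Theorem~\ref{th:upper}). For the averaged output used in \cite{CL}, a small example shows that this condition is necessary (Theorem~\ref{th:average}). That example only exploits the poor quality of the first inner iterate, so one may hope to do better by returning the last one.

There is a good reason for this hope. On a fixed convex problem with a minimizer, the objective errors of gradient descent are summable, which is better than $O(1/k)$ \cite{SW}. As we shall see, the outer loop only accumulates objective errors. If all inner problems were the same, $k_n=n+1$ would therefore be enough.

The main contribution of this note is to refute this expectation. A slowly changing primal iterate can steer the inner loop into a new slow direction each time the loop gets longer. For monotone stopping rules, the bound of Theorem~\ref{th:upper} is then attained up to an absolute constant by linear programs with a unique solution, and summability is necessary in Hilbert space (Theorem~\ref{th:lower}). The choice $k_n=n+1$ already fails in $\R^9$ (Theorem~\ref{th:finite}). One ingredient, turning a vector through a right angle with almost no loss of length, is borrowed from the examples of Baillon \cite{Bai} and Hundal \cite{Hun}.

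\section{Nested Primal-Dual Algorithm with Cold Start}

Let $U,V$ be real Hilbert spaces and $A:U\to V$ a bounded linear map with adjoint $A^T$. The functions $g$ and $h$ are proper, convex and lower semi-continuous, and $f$ is convex with $L$-Lipschitz gradient. We write $g^*$ for the Fenchel dual of $g$, $\iota_C$ for the indicator function of $C$, and $s_+=\max(s,0)$. Standard facts of convex analysis are taken from \cite{BC}.

\begin{definition}
A pair $(\hat u,\hat v)$ is a saddle point of problem (\ref{eq:problem}) if
\[
\hat u=\prox_h(\hat u-\nabla f(\hat u)-A^T\hat v)\qquad\text{and}\qquad A\hat u\in\partial g^*(\hat v).
\]
\end{definition}
In that case $\hat u$ is a minimizer. All problems below are assumed, or shown, to have a saddle point.

The step sizes in \cite{CL} satisfy $0<\alpha<2/L$ and $0<\beta<1/\|A\|^2$. Both become $1$ on replacing $f,h,A,g^*,v$ by $\alpha f$, $\alpha h$, $\sqrt\beta A$, $\alpha g^*(\sqrt\beta\,\cdot/\alpha)$, $\alpha v/\sqrt\beta$. We therefore use unit step sizes and assume $L<2$ and $\|A\|<1$.

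\begin{algorithm}
\caption{Nested primal-dual algorithm with cold start}\label{alg}
Choose $u_0$, $v^0$, caps $K_n\in\{1,2,\ldots,\infty\}$ and tolerances $\tau_n\in[0,1]$ such that $\eps_n:=\max(1/K_n,\tau_n)>0$. For $n=0,1,\ldots$ set $z_n=u_n-\nabla f(u_n)$, $v_n^0=v^0$ and
\[
u_n^k=\prox_h(z_n-A^Tv_n^k),\qquad v_n^{k+1}=\prox_{g^*}(v_n^k+Au_n^k).
\]
Let $k_n$ be the first $k\ge1$ with $k=K_n$ or $\|v_n^k-v_n^{k-1}\|\le\tau_n$. Return
\[
u_{n+1}=u_n^{k_n}\quad\text{(last output)}\qquad\text{or}\qquad
u_{n+1}=\frac1{k_n}\sum_{k=1}^{k_n}u_n^k\quad\text{(averaged output)}.
\]
\end{algorithm}

The algorithm of \cite{CL} uses the averaged output, a constant $k_n$, and $v_n^0=v_{n-1}^{k_{n-1}}$. With the last output, $\tau_n=0$ amounts to running exactly $K_n$ inner steps. Our examples have $v^0\neq0$. Replacing $g^*$ by $g^*(\cdot+v^0)$ and $f$ by $f+\langle A\,\cdot,v^0\rangle$ moves the start to $0$, and changes neither the cost function nor the $u_n$.

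Put $\varphi=(h+\frac12\|\cdot\|^2)^*$. Then $\nabla\varphi=\prox_h$, and $\frac12\|\cdot\|^2-\varphi$ is convex. The inner loop is the proximal-gradient algorithm for
\[
\Phi_z(v)=\varphi(z-A^Tv)+g^*(v),\qquad z=z_n.
\]
Its iteration map $T_z$ is nonexpansive, and the fixed points of $T_z$ are the minimizers of $\Phi_z$. In proofs we continue the inner sequence beyond $k_n$ and often drop the index $n$.

\begin{lemma}\label{lem:outer}
Let $(\hat u,\hat v)$ be a saddle point, $\hat z=\hat u-\nabla f(\hat u)$, and
\[
Q(z)=\Phi_{\hat z}(\hat v)+\langle\hat u,z-\hat z\rangle+\tfrac12\|z-\hat z\|^2.
\]
Then $\Phi_z(\hat v)\le Q(z)$ for all $z$. Moreover, for all $z$ and $v$, the point $u=\prox_h(z-A^Tv)$ satisfies
\[
\|u-\hat u\|^2\le\|z-\hat z\|^2+2(\Phi_z(v)-Q(z)).
\]
\end{lemma}
\proof The first inequality holds because $\nabla\varphi$ is $1$-Lipschitz and equals $\hat u$ at $\hat z-A^T\hat v$. The strongly concave maximization that defines $\varphi(z-A^Tv)$ is solved by $u$, so
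\[
\varphi(z-A^Tv)\ge\langle z-A^Tv,\hat u\rangle-h(\hat u)-\tfrac12\|\hat u\|^2+\tfrac12\|u-\hat u\|^2.
\]
Adding $g^*(v)\ge g^*(\hat v)+\langle A\hat u,v-\hat v\rangle$ gives $\Phi_z(v)\ge\Phi_{\hat z}(\hat v)+\langle\hat u,z-\hat z\rangle+\frac12\|u-\hat u\|^2$.\qed

\begin{lemma}\label{lem:inner}
Let $\Phi=\Phi_{z_n}$, $\Delta_k=\|v^k-v^{k-1}\|$, $w\in\dom g^*$ and $D=\|v^0-w\|$.
\begin{enumerate}
\item The sequence $\Delta_k$ is nonincreasing, $k_n$ is finite, and $2\sum_{l=1}^k(\Phi(v^l)-\Phi(w))\le D^2$ for all $k$.
\item $2(\Phi(v^{k_n})-\Phi(w))\le R(w)\,\eps_n$, where $R(w)=\max(D^2,2D)$.
\item If $w$ minimizes $\Phi$ and $D\le2$, then
\[
\|v^k-w\|\le D,\qquad\Delta_k\le4/k,\qquad k_n\le5/\eps_n,\qquad\Delta_{k_n}\le4\eps_n.
\]
\end{enumerate}
\end{lemma}
\proof We use the basic inequality of the proximal-gradient method \cite[Lemma 2.3]{BTfista}:
\begin{equation}\label{eq:basic}
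2(\Phi(v^k)-\Phi(w))\le\|v^{k-1}-w\|^2-\|v^k-w\|^2.
\end{equation}
Taking $w=v^{k-1}$ gives $\Delta_k^2\le2(\Phi(v^{k-1})-\Phi(v^k))$ for $k\ge2$. By Lemma~\ref{lem:outer}, $\Phi$ is bounded below, so $\Delta_k\to0$. Nonexpansiveness of $T_z$ and summation of (\ref{eq:basic}) complete point 1.

If $k_n=K_n$, point 2 follows from point 1, as $\Phi(v^k)$ is nonincreasing. Otherwise $\Delta_{k_n}\le\tau_n$, and we may assume $\Phi(v^{k_n})>\Phi(w)$. Then (\ref{eq:basic}) gives $\|v^k-w\|\le D$ for $k\le k_n$. Its right hand side at $k=k_n$ is thus at most $2D\tau_n$.

In point 3 the first bound follows from (\ref{eq:basic}), and it gives $\Delta_1\le4$. For $1\le l\le k$ we have $2(\Phi(v^l)-\Phi(w))\ge(k-l)\Delta_k^2$. Summing over $l$ gives $k(k-1)\Delta_k^2\le8$, whence $\Delta_k\le4/k$. The last two bounds now follow from the stopping rule.\qed

\section{Convergence and Divergence Results}

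We begin with the upper bound. For the averaged output, its one-step estimate is implicit in the proof of \cite[Theorem 1]{CL}.

\begin{theorem}\label{th:upper}
Let $(\hat u,\hat v)$ be a saddle point. Algorithm~\ref{alg} with the last output satisfies
\begin{equation}\label{eq:upper}
\|u_N-\hat u\|^2\le\|u_0-\hat u\|^2+R(\hat v)\sum_{n<N}\eps_n.
\end{equation}
If $\sum\eps_n<\infty$, then $u_n$ converges weakly to a minimizer of (\ref{eq:problem}). The same holds for the averaged output with $1/k_n$ in place of $\eps_n$, however the $k_n$ are chosen.
\end{theorem}
\proof Lemmas~\ref{lem:outer} and \ref{lem:inner} give, for every $w\in\dom g^*$,
\begin{equation}\label{eq:onestep}
\|u_{n+1}-\hat u\|^2\le\|z_n-\hat z\|^2+2(\Phi_{z_n}(w)-Q(z_n))+R(w)\eps_n.
\end{equation}
For the averaged output we use the convexity of $\|\cdot\|^2$ and point 1 of Lemma~\ref{lem:inner}. By cocoercivity of $\nabla f$ (we may take $L>0$),
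\[
\|z_n-\hat z\|^2\le\|u_n-\hat u\|^2-(2/L-1)\|\nabla f(u_n)-\nabla f(\hat u)\|^2.
\]
The choice $w=\hat v$ proves (\ref{eq:upper}). If $\sum\eps_n<\infty$, it also shows that $\|u_n-\hat u\|$ converges and that $\nabla f(u_n)\to\nabla f(\hat u)$. Inequality (\ref{eq:onestep}) then gives $\liminf_n(\Phi_{z_n}(w)-Q(z_n))\ge0$ for every $w$.

Let $u^\dagger$ be a weak cluster point of $(u_n)$. The graph of $\nabla f$ is weak-strong closed, so $\nabla f(u^\dagger)=\nabla f(\hat u)$. Along the same subsequence, $z_n$ tends weakly to $z^\dagger=u^\dagger-\nabla f(u^\dagger)$. The function $z\mapsto\Phi_z(w)-Q(z)$ is concave and continuous, hence weakly upper semi-continuous. Therefore
\[
\Phi_{z^\dagger}(w)\ge Q(z^\dagger)\ge\Phi_{z^\dagger}(\hat v)\qquad\text{for all }w.
\]
In particular, the nonnegative function $z\mapsto Q(z)-\Phi_z(\hat v)$ vanishes at $z^\dagger$. So does its gradient, which means that $\prox_h(z^\dagger-A^T\hat v)=\hat u+z^\dagger-\hat z=u^\dagger$. Since $\hat v$ minimizes $\Phi_{z^\dagger}$, we also have $Au^\dagger\in\partial g^*(\hat v)$.

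All weak cluster points thus lie in the set $\{u:(u,\hat v)\text{ is a saddle point}\}$, and the distance from $u_n$ to each point of this set converges. By Opial's lemma, $u_n$ converges weakly to a point of the set.\qed

\begin{theorem}\label{th:average}
There is a problem with $U=\R$, $V=\R^2$ and a saddle point, and there are starting points $u_0,v^0$, such that the following holds however the $k_n$ are chosen. With the averaged output, $u_n\to\infty$ if $\sum1/k_n=\infty$. With the last output, $u_n\to\infty$ if $(k_n)$ is bounded. The latter is the case in Algorithm~\ref{alg} when $\inf\eps_n>0$.
\end{theorem}
\proof Take $f=h=0$, $Au=(-u/2,0)$ and $g^*=\iota_Y$ with $Y=\{(a,y):a\ge y^2\}$. Let $u_0=0$ and $v^0=(1,1)$. The origin is a saddle point. We have $u_n^k=u_n+a_n^k/2$, so $(u_n)$ is nondecreasing.

Projection onto $Y$ preserves the condition $y>0$. For each $k$, the number $a_n^k$ is therefore a positive continuous function of $u_n$. If $(u_n)$ were bounded, its increments would be at least a positive constant times $1/k_n$ in the first case, and at least a positive constant in the second. Both are impossible. Finally, $0$ is a fixed point of $T_z$ for $z\ge0$, so $k_n\le5/\eps_n$.\qed

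We now come to the main theorem. When $\|u_0-\hat u\|\le1$ and $\|v^0-\hat v\|\le1$, the right hand side of (\ref{eq:upper}) is at most $1+2\sum_{n<N}\eps_n$.

\begin{theorem}\label{th:lower}
Consider Algorithm~\ref{alg} with the last output and with $(\eps_n)$ nonincreasing.
\begin{enumerate}
\item There is an absolute constant $\eta>0$ with the following property. For every $N\ge1$ there are a finite-dimensional problem, with $f$ linear and $g,h$ polyhedral, a saddle point $(\hat u,\hat v)$ and starting points, such that $\hat u$ is the only minimizer, $\|u_0-\hat u\|\le1$, $\|v^0-\hat v\|=1$ and
\[
\|u_N-\hat u\|^2\ge\eta\Big(1+\sum_{n<N}\eps_n\Big).
\]
\item If $\eps_n\to0$ and $\sum\eps_n=\infty$, there is a problem in $\ell^2$, with a saddle point and a unique minimizer, on which $(u_n)$ is unbounded for suitable starting points.
\end{enumerate}
\end{theorem}
\proof In the example, $g^*$ carries the dual iterate along a sequence of coordinate axes $a_i$, more and more slowly but with almost no loss of length. Primal variables act as gates that divert it into side coordinates $y_j$. The gates expire one after another, so the same starting vector is used again for each $j$.

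\step{Construction.} Put $N=\infty$ in case 2. Let $n_j$ be the smallest $n\ge1$ with $\eps_n<8^{-j}$ or $n=N$. Only outer steps $n<N$ are considered. Fix a large absolute integer $i_0$ and put $j_0=i_0^4$. The \emph{level} of an index $j\ge j_0$ is $i(j)=\lfloor j^{1/4}\rfloor$. For $i\ge i_0$, $1\le l\le i^2$ and $j\ge j_0$ set
\[
q_i=4^{-i^4},\qquad\lambda_{il}=2^{i(i^2+1-l)}q_{i+1},\qquad\theta_{il}=\frac{\pi l}{2i^2},
\]
\[
\kappa_j=2^{-j-i(j)^4},\qquad\delta_j=\frac1{2jn_j},\qquad\sigma_j=\Big(\frac{2^{-11}8^{-j}}{n_j}\Big)^{1/2}.
\]
If $i(j)=i$, then $\kappa_j\ge\max(4^{-j},2^{4i^3}q_{i+1})$, while $\lambda_{i1}=2^{i^3}q_{i+1}$. For large $i_0$ we thus have, whenever $i(j)=i$,
\begin{equation}\label{eq:scales}
\begin{array}{c}
\displaystyle\sum_{i(j')=i}\kappa_{j'}\le2q_i,\qquad\sum_{i(j')=i}(j'\kappa_{j'})^2\le q_{i+1},\qquad\sum_{i'>i}\sum_l\lambda_{i'l}\le q_{i+1},\\[5mm]
\displaystyle q_{i+1}+\sum_l\lambda_{il}\le\kappa_j,\qquad j^2\kappa_j\le\tfrac14,\qquad8^{-j}\le\tfrac14q_{i+1}.
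\end{array}
\end{equation}

The dual variable has coordinates $a_i$ and $y_j$, and the primal variable has coordinates $c_j,\xi_j,x_j$. Let $h$ be the indicator function of
\[
\{u:\ 0\le\xi_j\le j^2\kappa_jc_j,\ \ c_j\le1/j,\ \ x_j\ge0\ \text{ for all }j\}.
\]
With numbers $0<\mu_j\le1/j$ to be chosen at the end, define
\begin{align*}
f(u)&=\sum_j\Big(\delta_jc_j+\frac{\xi_j}{2j}+\mu_jx_j\Big),\\
\langle Au,v\rangle&=-\sum_j\Big(\frac{\xi_j}j\,(a_{i(j)}-y_j)+\sigma_jx_jy_j\Big),\\
g^*(v)&=\iota_{\{v\ge0\}}+\sum_{i,l}H_{il}(v),\qquad H_{il}(v)=\lambda_{il}(a_i\sin\theta_{il}-a_{i+1}\cos\theta_{il})_+.
\end{align*}
In case 1 choose $J\ge j_0$ with $n_J=N$. Keep only the indices $j\le J$, the terms $H_{il}$ with $i\le i(J)$, and the coordinates $a_i$ with $i\le i(J)+1$.

We have $\|A\|^2\le\sum_j(2/j^2+\sigma_j^2)<1$. The origin is a saddle point. It is the only minimizer, because $g\ge0=g(0)$ and $f>0$ on $\dom h\setminus\{0\}$. We start from $c_j=1/j$ and $a_{i_0}=1$, with all other coordinates zero.

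\step{Step 1: one inner step.} Let $c_j,\xi_j,x_j$ be the coordinates of $u_n$, and let $v\ge0$ with $\|v\|\le1$. Put $s_j=a_{i(j)}-y_j-\frac12$ and $u'=\prox_h(z_n-A^Tv)$. Then $x_j'=(x_j-\mu_j+\sigma_jy_j)_+$. The pair $(c_j',\xi_j')$ is the projection of $(c_j-\delta_j,\,\xi_j+s_j/j)$ onto the triangle in the definition of $h$.

Call $F_j=\xi_j'/j\in[0,\kappa_j]$ the force of gate $j$. The $a_i$ component of $Au'$ is $-\sum_{i(j)=i}F_j$, and its $y_j$ component is $F_j-\sigma_jx_j'$. We need four facts.
\begin{enumerate}
\item[(a)] $c_j'\ge c_j-\delta_j$. Otherwise $(c_j-\delta_j,\xi_j')$ would be a closer point of the triangle.
\item[(b)] If $s_j\le-\frac14$, then $(c_j',\xi_j')=((c_j-\delta_j)_+,0)$. Indeed, $\xi_j+s_j/j\le j\kappa_j-1/(4j)\le0$.
\item[(c)] If $s_j\ge\frac14$ and $c_j-\delta_j\ge1/(2j)$, then $F_j\ge\kappa_j/2$. Indeed, $\xi_j+s_j/j\ge j\kappa_j$, so the projection lies on the upper edge, and (a) applies.
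\item[(d)] If $c_j=\xi_j=0$, then $F_j\le(j\kappa_j)^2$. Since the triangle contains $0$, we have $(c_j')^2+(\xi_j')^2\le-\delta_jc_j'+s_j\xi_j'/j\le F_j$. Now use $c_j'\ge F_j/(j\kappa_j)$.
\end{enumerate}
At $v=0$, fact (b) gives $Au'\le0$. By convexity, $\varphi(z_n-A^Tv)\ge\varphi(z_n)$ for all $v\ge0$. Hence $\Phi_{z_n}(v)-\Phi_{z_n}(0)\ge g^*(v)\ge0$. Lemma~\ref{lem:inner} with $w=0$ yields
\begin{equation}\label{eq:exit}
\|v^k\|\le1,\qquad g^*(v^{k_n})\le\eps_n,\qquad k_n\le5/\eps_n,\qquad\Delta_{k_n}\le4\eps_n.
\end{equation}

\step{Step 2: the gates expire on time.} By (a), $c_j-\delta_j\ge1/(2j)$ at every outer step $n<n_j$. For $n\ge n_j$ and $i=i(j)$, the term $H_{i,i^2}$ and (\ref{eq:exit}) give $q_{i+1}a_i^{k_n}\le8^{-j}$. Thus $s_j\le-\frac14$ when the inner loop ends, and (b) applies. It follows that $c_j=\xi_j=0$ for all $n\ge3n_j$.

In Steps 3 and 4 we fix $j>j_0$, put $i=i(j)$, and consider an outer step with
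\begin{equation}\label{eq:window}
3n_{j-1}\le n<n_j.
\end{equation}
Then $8^{-j}\le\eps_n<8^{1-j}$, and (d) applies to every gate $j'<j$.

\step{Step 3: the inner loop reaches level $i$.} Define a reference path starting at $v^0$ as follows. Take the pairs $(m,l)$ with $i_0\le m<i$ in lexicographic order, and apply $\prox_{H_{ml}}$ repeatedly until $H_{ml}$ vanishes. This takes at most $1/\lambda_{ml}$ steps. In the $(a_m,a_{m+1})$ plane it moves the point along a segment, from the ray of angle $\pi(l-1)/(2m^2)$ to its projection on the ray of angle $\theta_{ml}$. The path ends on the $a_i$ axis, at
\[
a_i=\prod_{i_0\le m<i}\Big(\cos\frac\pi{2m^2}\Big)^{m^2}\ge1-\sum_{m\ge i_0}\frac{\pi^2}{8m^2}\ge0.99.
\]

Let $p\to p^+$ be a step of stage $(m,l)$, so that $p-p^+\in\partial H_{ml}(p^+)$. All earlier terms $H$ vanish at $p^+$ and have $0$ as a subgradient there. By (\ref{eq:scales}) and $q_{m+1}\le2^{-m}\lambda_{ml}$, the later terms have total Lipschitz constant at most $3\cdot2^{-m}\lambda_{ml}$. The $y$ coordinates of $p^+$ are zero. Hence there is a vector $e$ with $\|e\|\le3\cdot2^{-m}\lambda_{ml}$ such that
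\[
p^+=\prox_{g^*}(p+e-b)\quad\text{for every $b\ge0$ supported on the $y$ coordinates.}
\]
On the other hand, $T_{z_n}p=\prox_{g^*}(p+e'-b)$, where $b=(\sigma_{j'}x'_{j'})_{j'}$ and $\|e'\|\le\sqrt2\sum_{j'}F_{j'}$. By (b), only gates of levels $m$ and $m+1$ act at $p$. By (d) and (\ref{eq:scales}), their forces sum to at most $3q_{m+1}$. Thus $\|T_{z_n}p-p^+\|\le8\cdot2^{-m}\lambda_{ml}$.

As $T_{z_n}$ is nonexpansive, these errors at most add up, to $8\sum_{m\ge i_0}m^22^{-m}\le0.01$. Consequently $s_j\ge0.47$ at some inner index $k'$.

\step{Step 4: the inner loop is diverted into $y_j$.} Raising $a_i$ increases $g^*$ at a rate of at most $\sum_l\lambda_{il}$. In one inner step, $a_i$ therefore decreases by at most
\[
\sum_{i(j')=i}F_{j'}+\sum_l\lambda_{il}\le q_{i+1}+2\kappa_j+\sum_l\lambda_{il}\le3\kappa_j.
\]
Since $x_j$ grows by at most $\sigma_j$ per outer step, we also have
\begin{equation}\label{eq:y}
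y_j^{k+1}=(y_j^k+F_j-\sigma_jx_j')_+,\qquad0\le\sigma_jx_j'\le n_j\sigma_j^2=2^{-11}8^{-j}.
\end{equation}
So $s_j$ loses at most $4\kappa_j$ per step, and it stays above $\frac14$ during the $1/(32\kappa_j)$ steps that follow $k'$. By (c) and (\ref{eq:y}), each of these steps raises $y_j$ by at least $\kappa_j/4$. After them, $y_j\ge2^{-7}$.

These steps have length at least $\kappa_j/4>4\eps_n$. By (\ref{eq:exit}) and the monotonicity of $\Delta_k$, the loop has not yet stopped. It stops within $5\cdot8^j$ steps, so (\ref{eq:y}) gives
\[
y_j^{k_n}\ge2^{-7}-5\cdot2^{-11}\ge2^{-8}.
\]

\step{Step 5: summation.} Put $X_j=2^{-8}\sigma_j(n_j-3n_{j-1})_+$. Summing over the outer steps (\ref{eq:window}), we find that the coordinate $x_j$ of $u_n$ satisfies
\begin{equation}\label{eq:x}
x_j\ge X_j-n\mu_j\qquad\text{for }n_j\le n\le N.
\end{equation}
We have $X_j^2\ge2^{-27}8^{-j}(n_j-6n_{j-1})$. Also, $\sum_{n<n_J}\eps_n\le n_{j_0}+8\sum_{j=j_0}^J8^{-j}n_j$. Hence
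\begin{equation}\label{eq:sum}
\sum_{j=j_0+1}^JX_j^2\ge2^{-27}\Big(\frac14\sum_{j=j_0}^J8^{-j}n_j-8^{-j_0}n_{j_0}\Big)\ge2^{-32}\Big(\sum_{n<n_J}\eps_n-2n_{j_0}\Big).
\end{equation}
The numbers $X_j$ do not depend on the $\mu_j$.

In case 2, (\ref{eq:sum}) holds for every $J$, so $\sum X_j^2=\infty$. Split the indices $j>j_0$ into consecutive finite blocks $B_r$ with $\sum_{B_r}X_j^2\ge r^2$. Put $N_r=n_{\max B_r}$ and $\mu_j=1/(jN_r)$ for $j\in B_r$. Then (\ref{eq:x}) gives $\|u_{N_r}\|\ge r-1$.

In case 1, write $S=\sum_{n<N}\eps_n$ and $m=n_{j_0}$. For small enough $\mu_j$ we obtain $\|u_N\|^2\ge2^{-33}(S-2m)$. Since $\max(m,S-2m)\ge(1+S)/4$, it remains to find a problem on which $\|u_N\|^2$ is at least a constant times $m$. Take $U=V=\R$, $u_0=v^0=1$ and
\[
f(u)=\frac u{2N},\qquad h=g^*=\iota_{[0,\infty)},\qquad A=-\sigma,\qquad\sigma=\frac1{4\bar k\sqrt m},\qquad\bar k=5\cdot8^{j_0}.
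\]
The origin is again a saddle point and the only minimizer, and $0$ minimizes every $\Phi_z$. For $1\le n<m$ the inner loop has at most $\bar k$ steps. Each lowers $v$ by at most $\sigma(1+m\sigma)\le1/(2\bar k)$, so $v^{k_n}\ge\frac12$. Therefore $u_N\ge\frac12+\frac12(m-1)\sigma\ge\sqrt m/(8\bar k)$.\qed

Theorems~\ref{th:upper}, \ref{th:average} and \ref{th:lower} together give the announced criterion. For nonincreasing $(\eps_n)$, Algorithm~\ref{alg} with the last output converges weakly on every Hilbert space problem with a saddle point, from all starting points, if and only if $\sum\eps_n<\infty$.

The preceding proof needs a new coordinate for each gate. In a fixed dimension, small disjoint caps of a sphere can take the place of these coordinates.

\begin{theorem}\label{th:finite}
Let $0\le p<1$, and let $m\ge2$ be an integer with $p+4/(m-1)<1$. Suppose that
\[
n^{-1}(\log n)^{-p}\le\eps_n\le n^{-1/2}\qquad\text{for all large }n.
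\]
Then there is a problem with $U=\R^{m+3}$, $V=\R^{m+1}$ and a saddle point, on which Algorithm~\ref{alg} with the last output and suitable starting points gives $\|u_n\|\to\infty$.
\end{theorem}
\proof \emph{Construction.} Choose an integer $M$ with $M^{1-p-4/(m-1)}>256$, and then a large $i_0$. For levels $i\ge i_0$ and $1\le j\le J_i:=M^i$ put
\[
t_i=J_i^{-2J_i},\qquad r_i=16^{i_0-1-i},\qquad\rho_i=\rho J_i^{-2/(m-1)},\qquad\Lambda_i=(32\log t_i^{-1})^p,
\]
\[
b_{ij}=t_iJ_i^{-2j},\qquad\nu_{ij}=t_i^4J_i^j,\qquad N_{ij}=b_{ij}^{-16},\qquad\sigma_{ij}=\frac{\rho_ir_i}{50\,i\Lambda_iN_{ij}}.
\]
For a small $\rho>0$ depending only on $m$, the usual packing bound gives unit vectors $\omega_{ij}\in\R^m$ with $\langle\omega_{ij},\omega_{ij'}\rangle\le1-\rho_i$ for $j\ne j'$. We record that
\[
t_{i+1}\le t_i^8,\qquad t_i^2\le b_{ij}\le t_i/4,\qquad t_i^{11/2}\le\nu_{ij}b_{ij}\le t_i^5,\qquad\sum_j\nu_{ij}\le2t_i^{7/2}.
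\]
By the choice of $M$,
\begin{equation}\label{eq:gain}
J_i\rho_i^2r_i^2/(i\Lambda_i)\to\infty.
\end{equation}

For $w=(a,y)\in\R\times\R^m$, and with $\zeta=1032/1625\approx0.635$, define
\begin{align*}
\psi_i(w)&=\max\{a+\|y\|/8-r_i,\ \ a+\|y\|-4r_i,\ \ 0\},\\
\phi_{ij}(w)&=\max\{a-\langle\omega_{ij},y\rangle-5r_i,\ \ \psi_i(w)/2\},\\
\chi_{ij}(w)&=(\langle\omega_{ij},y\rangle-(1-\rho_i)\zeta r_i)_+.
\end{align*}
These functions are convex, nonnegative, $2$-Lipschitz, nondecreasing in $a$, and zero at the origin. The sets $Z_i=\{\psi_i=0\}$ decrease with $i$, and $\phi_{ij}=\psi_i/2$ in a neighborhood of $Z_i$. For $c,x\ge0$ put
\[
W(c,x,w)=\sum_i\Big(t_i^6\psi_i(w)+\sum_j\nu_{ij}\min(c,b_{ij})\phi_{ij}(w)+\sum_j\sigma_{ij}\min(x,i)\chi_{ij}(w)\Big).
\]
This function is concave in $(c,x)$ and convex in $w$. The levels $\ge i$ have total Lipschitz constant $O(t_i^5)$ in $w$, uniformly in $(c,x)$. All $O$ constants in this proof are absolute.

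The primal variable is $u=(c,x,\xi)$ with $\xi\in V$. Set $Au=-\xi/2$, $g^*=0$ and
\[
h(u)=\iota_{\{c,x\ge0\}}+\sup_w\big\{\tfrac12\langle\xi,w\rangle-W(c,x,w)\big\}.
\]
Then $h$ is convex and lower semi-continuous, with $h\ge0=h(0)$. Let $c_n=(n+1)^{-1/16}$. The function $f$ depends on $c$ only. Its derivative interpolates linearly between the values $f'(c_n)=c_n-c_{n+1}$, vanishes for $c\le0$, and is constant for $c\ge1$. Since $(c_n)$ is convex and decreasing, $f$ is convex with $L\le1$. The origin is a saddle point. We start from $u_0=(1,0,0)$ and $v^0=(1,0)$.

\step{Step 1: the inner loop.} Suppose that $u_n=(c_n,x_n,\xi_n)\in\dom h$, and put $\bar v^k=v^k+2\xi_n$. Let $(c^k,x^k;w^k)$ be the saddle point, over $c,x\ge0$, of the strongly concave-convex function
\[
W(c,x,w)-\tfrac12(c-c_{n+1})^2-\tfrac12(x-x_n)^2+\tfrac18\|w-\bar v^k\|^2.
\]
Write $W^k=W(c^k,x^k,\cdot)$ and $\gamma^k=(\bar v^k-w^k)/4\in\partial W^k(w^k)$. We claim that $u_n^k=(c^k,x^k,2\gamma^k)$. Indeed, fixing $w=w^k$ in the definition of $h$ gives a lower bound for the objective of the proximal step. This point minimizes the lower bound, and the bound is exact there. Hence
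\begin{equation}\label{eq:relaxed}
\bar v^{k+1}=\bar v^k-\gamma^k=\tfrac34\bar v^k+\tfrac14\prox_{4W^k}(\bar v^k).
\end{equation}
The optimality conditions in $c$ and $x$ give
\begin{align}
0\le c^k-c_{n+1}&\le\sum_{b_{ij}>c_{n+1}}\nu_{ij}\phi_{ij}(w^k),\label{eq:c}\\
x^k\ge x_n,\qquad x^k&\ge\min\{i,\ x_n+\sigma_{ij}\chi_{ij}(w^k)\}\quad\text{for all }i,j.\label{eq:xk}
\end{align}
The point $\bar v=0$ is fixed by the inner loop, and $\|\bar v^0\|\le1+O(t_{i_0}^5)\le2$. Lemma~\ref{lem:inner} therefore gives
\[
\|w^k\|\le2,\qquad\|\gamma^k\|\le\frac4{k+1},\qquad k_n\le\frac5{\eps_n},\qquad\|\gamma^k\|\le4\eps_n\ \text{ for }k\ge k_n.
\]
Where $\psi_i$ is positive, its slope in $a$ is $1$. No term of $W$ has negative slope in $a$. Thus
\begin{equation}\label{eq:inside}
\|\gamma^k\|<t_i^6\quad\Longrightarrow\quad w^k\in Z_i.
\end{equation}
If $b_{ij}>c_{n+1}$, then $n\ge t_i^{-16}$ and $\eps_n\le t_i^8$, so $\phi_{ij}(w^{k_n})=0$. By (\ref{eq:c}), $c^{k_n}=c_{n+1}$. By induction, the first coordinate of $u_n$ is $c_n$ for all $n$.

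From now on we fix a large level $i$ and an index $j$, and write $t=t_i$, $r=r_i$, $\omega=\omega_{ij}$ and $\kappa=\nu_{ij}b_{ij}$. We consider an outer step with
\begin{equation}\label{eq:window2}
b_{ij}\le c_{n+1}\le2b_{ij}.
\end{equation}
There are at least $N_{ij}/2$ such steps. For each of them, $\eps_{n-1},\eps_n\le t^8$, $\bar v^0=v^0+O(t^8)$ and $k_n\le5N_{ij}\Lambda_i$.

\step{Step 2: passing the earlier levels.} Write $\bar v^k=(a^k,y^k)$ and $w^k=(\tilde a^k,\tilde y^k)$. We claim that
\begin{equation}\label{eq:axis}
\|\tilde y^k\|\le\|y^k\|+O(t^5).
\end{equation}
We may assume $\tilde y^k\ne0$. It suffices to show that the component of $\gamma^k$ in the direction $(0,\tilde y^k/\|\tilde y^k\|)$ is at least $-O(t^5)$.

All terms $\psi$ and $\chi$ make nonnegative contributions to this component. So do the terms $\phi_{lj'}$ with $w^k\in Z_l$. This proves the claim if $w^k\in Z_{i-1}$. Otherwise, let $l<i$ be the first level with $w^k\notin Z_l$. The term $t_l^6\psi_l$ contributes at least $t_l^6/8$. By (\ref{eq:c}) we have $c^k=O(t_l^{7/2})$, so the terms $\phi_{lj'}$ contribute $O(t_l^7)$. Higher levels contribute $O(t_{l+1}^5)$. The total is positive, which proves (\ref{eq:axis}).

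Let $k'=t^{-2}$. By (\ref{eq:relaxed}) and (\ref{eq:axis}), $y^k$ and $\tilde y^k$ are $O(t^3)$ for $k\le k'$. For $k\ge k'$, (\ref{eq:inside}) gives $w^k\in Z_{i-1}$. In particular, $a^{k'}\le16r+O(t^2)$.

For a lower bound, let $k<k'$. If $w^k$ is interior to $Z_{i-1}$, then $a^{k+1}\ge a^k-O(t^5)$. If it is not, then $a^{k+1}\ge\tilde a^k\ge16r-O(t^3)$. As $a^0\ge16r$, we conclude that
\[
\bar v^{k'}=P_0+O(t^2),\qquad P_0=(16r,0).
\]

\step{Step 3: steering.} For $k\ge k'$, (\ref{eq:c}) gives $b_{ij}\le c^k\le3b_{ij}$. The coefficient of $\phi_{ij}$ in $W^k$ is then exactly $\kappa$, and that of $\phi_{ij'}$ is at most $3\kappa J_i^{-|j-j'|}$. So $W^k$ is the sum of the levels $<i$, the term $\kappa\phi_{ij}$, and a remainder with Lipschitz constant $O(\kappa/J_i)$.

By (\ref{eq:relaxed}) and nonexpansiveness of the proximal operator, for any vectors $P,d,e$,
\begin{equation}\label{eq:compare}
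d+e\in\partial W^k(P-4d)\quad\Longrightarrow\quad\|\bar v^{k+1}-(P-d)\|\le\|\bar v^k-P\|+\|e\|.
\end{equation}
Put $P_1=r(13.76,\,2.24\,\omega)$ and $P_2=r(1-\zeta/8,\,\zeta\omega)$. Comparing the pieces of $\phi_{ij}$ at $P_0,P_1,P_2$ shows that $\kappa\phi_{ij}$ has the subgradient
\[
d=\kappa(1,-\omega)\ \text{ on }[P_0,P_1],\qquad d=\tfrac\kappa2(1,\omega/8)\ \text{ on }[P_1,P_2].
\]
Each segment runs in the direction $-d$. The levels $<i$ vanish on both segments, so they have $0$ as a subgradient there.

Apply (\ref{eq:compare}) along each segment until $P$ is within $4\|d\|$ of its end, and then move $P$ to that end. This takes $O(1/\kappa)$ steps, each with $\|e\|=O(\kappa/J_i)$. Hence
\[
\bar v^{k''}=P_2+O(1/J_i)\qquad\text{for some }k''=O(t^{-6}).
\]

\step{Step 4: the output.} By the separation of the $\omega_{ij'}$, every term of level $\le i$ vanishes at $P_2$, except $\chi_{ij}$. If $k_n\ge k''$, apply (\ref{eq:compare}) with $P=P_2$, $d=0$ and $\|e\|\le i\sigma_{ij}+O(t^{40})$. Over at most $5N_{ij}\Lambda_i\le t^{-33}$ steps, this adds an error of at most $\rho_ir/10+O(t^7)$. If $k_n<k''$, then $\|\bar v^{k_n}-\bar v^{k''}\|\le4\eps_nk''=O(t^2)$.

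In both cases, using $\|w^{k_n}-\bar v^{k_n}\|\le16\eps_n$ and (\ref{eq:gain}), we find for large $i$ that
\[
\|w^{k_n}-P_2\|\le\rho_ir/10+O(1/J_i)\le\rho_ir/5.
\]
The function $\chi_{ij}$ is $1$-Lipschitz and $\chi_{ij}(P_2)=\zeta\rho_ir$. So $\chi_{ij}(w^{k_n})\ge\frac25\rho_ir$.

The ranges (\ref{eq:window2}) are disjoint for $j=1,\ldots,J_i$. After the last of them, (\ref{eq:xk}) gives
\[
x_n\ge\min\Big\{i,\ \sum_j\frac{N_{ij}}2\,\sigma_{ij}\,\frac25\rho_ir_i\Big\}=\min\Big\{i,\ \frac{J_i\rho_i^2r_i^2}{250\,i\Lambda_i}\Big\}.
\]
By (\ref{eq:gain}) this tends to infinity with $i$, and $(x_n)$ is nondecreasing.\qed

Taking $m=6$ and $p=1/10$ shows that the caps $K_n=n+1$ fail for a problem with $U=\R^9$ and $V=\R^7$. So do the tolerances $\tau_n=1/(n+1)$. By increasing $p$ slightly, one sees that $K_n\sim n(\log n)^p$ with $\tau_n=0$ fails in some finite dimension for every $0\le p<1$. For $p>1$, Theorem~\ref{th:upper} gives convergence.

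\section{Conclusions}

We have measured what the starting rule of \cite{CL} is worth. With it, a constant number of inner iterations guarantees convergence. Without it, the condition $\sum1/k_n<\infty$ is necessary and sufficient for the averaged output. For the last output, and a nondecreasing prescribed schedule, the same condition characterizes weak convergence in Hilbert space and dimension-free boundedness.

By the Cauchy--Schwarz inequality, this condition forces $N^{-2}\sum_{n<N}k_n\to\infty$. For these guarantees, the cost of $N$ outer steps thus rises from linear to more than quadratic. A nonincreasing tolerance on the dual increments obeys the same summability criterion for the last output, with $\tau_n$ in the role of $1/k_n$.

These are worst-case statements about the iterates. They do not concern objective values, and none of the examples is strongly convex. In Theorems~\ref{th:average} and \ref{th:finite} the iterates drift along an unbounded set of minimizers, whereas the minimizer in Theorem~\ref{th:lower} is unique. The constant $\eta$ is very small, and we have not tried to improve it.

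Two questions remain for the last output. For a single finite-dimensional problem, our results leave open borderline schedules such as $K_n\sim n\log n$. We also do not know whether the monotonicity assumption in Theorem~\ref{th:lower} can be removed.

\end{document}
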